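# Online traveling salesman problem with time cost: how much lookahead is needed

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling salesman problem (OL-TSP) with time cost, the server pays its makespan plus $B\ge1$ times the total waiting time. We study how far the competitive ratio can be reduced when requests are announced $\Delta$ time units early. The space is a connected graph with unit edges, $N$ nodes and diameter $D$. A request at a node that is already waiting joins the pending request, and ratios allow an additive constant. For $\Delta\ge48ND$ we give a deterministic algorithm with ratio $1+O(BND/\Delta)$. Our lower bounds hold for randomized algorithms. For fixed $B$, they show that lookahead of order $ND$ is also necessary for a bounded ratio on large line segments, square grids and uniform metric spaces. On a long segment $[-L,L]$, the optimal ratio is $1+\Theta(L^2/\Delta)$ for fixed $B$ and $\Delta\ge288L^2$. On a large uniform space with $n+1$ nodes, it is $1+\Theta(nB/\Delta)$ for every $B$ and $\Delta\ge96nB$.

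**Keywords** Online algorithm · Traveling salesman problem · Per-unit-time cost · Lookahead · Lower bound

## 1 Introduction

An emergency vehicle must visit every site that calls for help, and a site suffers for as long as it waits. Wu et al. (2020) model this by adding a waiting charge, at rate $B$, to the makespan. Their server is non-zealous: it may stop or turn anywhere. On the truncated line segment $[-L,L]$, with one unserved request per node, they report a lower bound of $1+0.75LB$ and an algorithm with ratio $1+LB$. On the uniform metric space they report the ratio $1+B$. Their server has no advance information. We ask how much of it would bring the ratio down to a constant, or close to 1.

Time lookahead in online routing is studied by Allulli et al. (2005, 2008), and the related disclosure dates by Jaillet and Wagner (2006). The closest objective in that work is the net latency, the sum of the waiting times. Allulli et al. study it with no limit on the requests at a point, and their results for it in general metric spaces are negative. When Wu et al. discuss that work, the amount of lookahead they refer to is twice the diameter. Simroth and Souza (2009) study flow time on graphs without lookahead. Azar and Vardi (2015) determine when time windows are long enough for a constant ratio, but their goal is to serve as many requests as possible. We know of no earlier bounds for the objective of Wu et al. with lookahead.

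Two ingredients come from other areas. Ratios of the form $1+O(1/\Delta)$ are known for convex costs with switching charges (Lin et al. 2012). There a change of plan has a given price. Here it leaves a backlog, and a fully occupied server has no spare time to clear it. Our lower bounds create a backlog and then preserve it with a stream of requests, as is usual for flow time. Theorem 1 also borrows from broadcast scheduling the idea of requesting again what the algorithm has probably just served (Kalyanasundaram et al. 2000; Bansal et al. 2005).

Our contributions, in the model of Sect. 2 and for large $L$ and $n$, are as follows.

1. On every graph, lookahead $\Delta\ge48ND$ gives a deterministic ratio of $1+O(BND/\Delta)$.
2. On the truncated line segment, every randomized algorithm has ratio $\Omega(L/\sqrt\Delta)$ for $L\le\Delta\le L^2$, and $1+\Omega(L^2/\Delta)$ for $\Delta\ge L^2$. Thus any fixed multiple of the diameter still leaves a ratio of $\Omega(\sqrt L)$. For fixed $B$, the lookahead needed is quadratic in the diameter.
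3. On the uniform metric space, the lookahead needed for a bounded ratio is $\Theta(nB)$. For $\Delta\ge96nB$ the optimal ratio is $1+\Theta(nB/\Delta)$, with absolute constants.
4. On the square grid of side $2L$, the lookahead needed is $\Theta(L^3)$ for fixed $B$. So the product $ND$ cannot be replaced by $N+D^2$.

Section 2 gives the model. Section 3 treats general graphs, Sect. 4 the truncated line segment, and Sect. 5 the uniform metric space. Section 6 concludes. No proof depends on the results cited above.

## 2 Preliminaries

Let $G$ be a connected graph with $N\ge2$ nodes, edges of length 1, diameter $D$ and origin $o$. A *route* starts at $o$ and moves along the edges with speed at most 1. It may stop or turn at any point. An input is a finite set of requests $(r,v)$, with release time $r\ge0$ and node $v$.

Node $v$ is *waiting* at time $t$ under route $P$ if there is a request $(r,v)$ with $r\le t$ such that $P$ does not visit $v$ during $[r,t]$. Let $S_P(t)$ be the set of waiting nodes, and put
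$$W_P[s,t]=\int_s^t|S_P(z)|\,dz .$$
The makespan is the first time, not before the last release, at which the server is at $o$ and nothing waits. The cost is the makespan plus $B\,W_P[0,\infty)$, where $B\ge1$.

This is the rule of one unserved request per node, which Wu et al. impose on the line and we use on every graph. They forbid a release at a waiting node. With lookahead, a request is announced before the state of its node is known, so we let it join the pending request. The same rule applies to the offline server. Our upper bound uses this rule. Our lower bounds also hold if every request is charged for its own wait, because that only raises the online cost and our offline estimates count every request separately.

With lookahead $\Delta$, the position at time $t$ may depend on all requests released by time $t+\Delta$. An algorithm is $\gamma$-competitive if its expected cost on every fixed input is at most $\gamma\,\mathrm{OPT}$ plus a constant independent of the input. Let $\rho=\rho(G,B,\Delta)\ge1$ be the infimum of such $\gamma$ over randomized algorithms. It is non-increasing in $\Delta$.

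The letter $c$ denotes positive absolute constants. The parameters $L$ and $n$ are always assumed to exceed a suitable absolute constant.

A *phase* is a set of requests in a fixed interval $[0,\Gamma]$ that depends on one random bit. Every phase includes the request $(\Gamma,o)$.

**Lemma 1** *Suppose that an offline server can serve a phase and be at $o$ at time $\Gamma$, with expected total waiting at most $x$. Suppose that every deterministic algorithm with lookahead $\Delta$, from any starting point, has expected waiting at least $y$ during $[0,\Gamma]$. Then*
$$\rho\ge\frac{\Gamma+By}{\Gamma+Bx}.$$

**Proof** Concatenate $k$ independent copies. The expected optimum is at most $k(\Gamma+Bx)$. For a given copy, fix the algorithm's random choices and the bits of the other copies. Requests left from earlier copies only add waiting, so the expected waiting during this copy is at least $y$. The makespan is at least $k\Gamma$, so the expected online cost is at least $k(\Gamma+By)$. Let $k\to\infty$. ∎

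## 3 OL-TSP with time cost and lookahead on general graphs

### 3.1 A lower bound

Take a cycle $C$ through $o$ with $u$ nodes, and disjoint sets $X_+,X_-$ of $m$ nodes each, outside $C$. The server is *away* when its distance from every node of $C$ exceeds $1/2$. We call this structure a *$(u,m,g,\lambda)$-fork* if the following hold for some $h\le g$.

- **(F1)** For each sign $\sigma$, some closed walk from $o$ of length at most $g$ covers $X_\sigma$. For each node $v$ of $C$, some walk of length at most $h$ starts in $X_\sigma$, covers it and ends at $v$.
- **(F2)** In a time interval of length $h$, no server visits more than $3m/4$ nodes of each of the two sets.
- **(F3)** A server that visits at least $9m/8$ nodes of $X_+\cup X_-$ during $[s,s']$ is away for total time at least $g+\lambda$ during $[s,s'+g]$.

**Theorem 1** *If $G$ has a $(u,m,g,\lambda)$-fork with $m,\lambda\ge16$ and $\Delta+3g\le u\lambda/8$, then*
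$$\rho\ge c\,\min\Big\{m,\ \lambda,\ \frac{u\lambda}{m(g+\Delta)}\Big\}.$$

**Proof** Let $b$ be a uniformly random sign. Put $s=g+h$ and $T_1=\lfloor\Delta\rfloor+1$. Let $T_2$ be the least multiple of $u$ that is at least $u\lambda/m+g+u$.

At time $g$, request all of $X_+\cup X_-$. At time $s$, a marker starts moving around $C$ at unit speed, and a request is released at each node when the marker arrives there. Its starting node is chosen so that it reaches $o$ at time $s+T_1$. At that time, request $X_b$ again. The marker pauses for time $g$ and then makes $T_2$ further steps, which ends the phase.

The offline server covers $X_{-b}$ during $[g,s]$, covers $X_b$ during the pause, and otherwise follows the marker. Hence we may take
$$x=5m(g+\Delta),\qquad\text{and}\qquad \Gamma\le5(g+\Delta)+2u+u\lambda/m .$$

The online route up to time $s$ does not depend on $b$. By (F2), with probability at least $1/2$, at least $m/4$ nodes of $X_{-b}$ are waiting at time $s$. Assume this event and put $s'=s+T_1+g+u\lambda/m$.

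*Case 1. The server visits fewer than $9m/8$ nodes of $X_+\cup X_-$ during $[s,s']$.*

Together with $X_b$, at least $5m/4$ nodes need a visit. So at least $m/8$ nodes wait throughout $[s+T_1,s']$, and the waiting is at least $u\lambda/8$.

*Case 2. The server visits at least $9m/8$ of these nodes.*

Let $Z$ be the set of times at which it is away, and let $\Pi$ be the pause. Put $s''=s'+g+u\le\Gamma$. For $t\in[s,s'']$, consider the interval $I_t=(\max\{s,t-u\},t]$.

The marker releases at least $|I_t|-|I_t\cap\Pi|-1$ requests in $I_t$, all at distinct nodes. Between visits to two different nodes of $C$, the server spends at least one time unit outside $Z$. So it visits at most $|I_t|-|I_t\cap Z|+1$ nodes of $C$ in $I_t$. The number of nodes waiting at time $t$ is therefore at least
$$|I_t\cap Z|-|I_t\cap\Pi|-2 .$$

Integrate over $t\in[s,s'']$. Each instant of $Z\cap(s,s'+g]$ is counted for duration $u$, and each instant of $\Pi$ for duration at most $u$. The hypotheses give $s''-s\le\Delta+3g+u+u\lambda/m\le u\lambda/4$. By (F3), the waiting is at least
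$$u(g+\lambda)-ug-2(s''-s)\ge u\lambda/2 .$$

Thus we may take $y=u\lambda/16$. Since $B\ge1$, Lemma 1 gives $\rho\ge y/(\Gamma+x)$, which implies the theorem. ∎

**Corollary 1** *On the grid $\{-L,\dots,L\}^2$ with origin $(0,0)$, we have $\rho\ge c\sqrt{L^3/\Delta}$ for $L\le\Delta\le L^3$.*

The fork is given in Appendix A.

### 3.2 Plan and Merge algorithm and its competitive ratio

The algorithm repeatedly moves from an old plan to a new one. To clear the old backlog, it must skip parts of the new plan. The key fact is that, in any window, at most $N$ visits are the last visit to their node. If any other visit is skipped, the plan itself repairs the damage within the window.

Put $w=12ND$. For a route $P$ and a time $s$, define
$$e_P(s)=W_P[s,s+w]+2w+\frac{3w}{N}\sum_{i=0}^{2N-1}|S_P(s+3Di)| .$$

**Lemma 2** *For all routes $P,Q$ and all $s\ge0$, there is a route $H=\mathrm{Merge}(P,Q,s)$, determined by $P$, $Q$ and the requests released by time $s+w$, such that:*

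1. *$H=P$ on $[0,s]$, and $H=Q$ on $[s+w,\infty)$;*
2. *$S_H(t)\subseteq S_Q(t)$ for all $t\ge s+w$;*
3. *$W_H[s,s+w]\le W_Q[s,s+w]+e_P(s)$.*

**Proof** Divide $[s,s+w)$ into $4N$ slots of length $3D$. A slot $J=[\alpha,\beta)$ is *safe* if every node that $Q$ visits in $J$ is also visited by $Q$ in $[\beta,s+w]$. An unsafe slot contains the last visit in $[s,s+w]$ to some node, so at most $N$ slots are unsafe. Each half of the window therefore contains at least $N$ safe slots.

For a safe slot $J=[\alpha,\beta)$ and a node $v$ that $Q$ visits in it, let $I(J,v)=[\alpha,\beta')$, where $\beta'$ is the first visit of $Q$ to $v$ at or after $\beta$. Define the *price* of $J$ as $\pi(J)=\sum_v|I(J,v)|$.

If $Q$ visits $v$ in three safe slots $J<J'<J''$, then $I(J,v)$ ends before $J''$ begins. So for fixed $v$ these intervals cover each instant at most twice. The prices of all safe slots therefore sum to at most $2Nw$.

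By averaging, the first half contains a safe slot $J^*$, starting at some time $t^*$, such that $k=|S_P(t^*)|$ satisfies
$$\pi(J^*)+3wk\le e_P(s)-W_P[s,s+w]. \tag{1}$$
Choose also the $k\le N$ cheapest safe slots of the second half. Their total price is at most $2wk$. Assign one of them to each node of $S_P(t^*)$.

The route $H$ follows $P$ until $t^*$. During $J^*$ it takes a shortest path to $Q(t^*+3D)$. From then on it follows $Q$, except that in the slot $[\alpha,\beta)$ assigned to $v$ it goes from $Q(\alpha)$ to $v$ and then to $Q(\beta)$. Each of these trips has length at most $2D+1\le3D$, and spare time is spent standing still. This gives property 1.

Let $t\ge t^*$ and $v\in S_H(t)\setminus S_Q(t)$. Take a request $(r,v)$ with $r\le t$ that $H$ has not served by time $t$.

*Case 1. $r\le t^*$.* Then $v\in S_P(t^*)$. Since $H$ visits $v$ in its assigned slot, $t<s+w$.

*Case 2. $r>t^*$.* The route $Q$ visits $v$ in $[r,t]$. Its last such visit is missed by $H$, so it lies in one of the $k+1$ chosen slots, say $J$. As it is the last visit up to time $t$, we have $t\in I(J,v)\subseteq[s,s+w)$.

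This proves property 2. Case 1 contributes at most $wk$ to the waiting, and Case 2 at most $\pi(J^*)+2wk$. Adding $W_P[s,t^*]+W_Q[t^*,s+w]$ and using (1) gives property 3. ∎

#### 3.2.1 The algorithm

Put $T=\Delta/2$ and $I_j=[(j-1)T,jT]$, and assume $T\ge2w$. Let $f(t)=\min_PW_P[0,t]$. The minimum exists because the routes on $[0,t]$ form a compact set under uniform convergence, and $W_P[0,t]$ is lower semicontinuous by Fatou's lemma.

For $j\ge0$, the *plan* $Q_j$ is a route attaining $f((j+1)T)$, chosen using only the requests released by time $(j+1)T$. Let $r$ be their last release time, or 0 if there are none. We require that from time $r+4N^2$ on, $Q_j$ has served them all and rests at $o$.

This can be arranged. From any point, a walk around a spanning tree visits all nodes and ends at $o$ within time $2N$, at waiting cost at most $2N^2$. So a minimizing route has nothing waiting at time $r+2N^2+1$, unless that time is beyond $(j+1)T$. In either case we may start such a walk at that time without changing the objective.

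**Plan and Merge Algorithm.** At time $(j-1)T$, for $j=1,2,\dots$:

1. Compute $Q_{j-1}$ and $Q_j$. The requests needed are known, since $(j+1)T=(j-1)T+\Delta$.
2. Choose $s_j\in[(j-1)T,\,jT-w]$ at which $e_{Q_{j-1}}+e_{Q_j}$ is at most its average over this interval.
3. Follow $\mathrm{Merge}(Q_{j-1},Q_j,s_j)$ during $I_j$.

We make no claim about its running time.

#### 3.2.2 Competitive ratio

**Theorem 2** *For every $G$, every $B\ge1$ and every $\Delta\ge48ND$, Plan and Merge is $(1+1008\,BND/\Delta)$-competitive.*

**Proof** Let $A$ be the route of the algorithm. Compare it with any offline solution, with makespan $M^*$ and total waiting $W^*$. Note that $f(t)\le W^*$ for all $t$. Put $\varepsilon_j=e_{Q_{j-1}}(s_j)+e_{Q_j}(s_j)$.

An inclusion between the waiting sets of two routes persists while the routes coincide. By induction and Lemma 2, $A(jT)=Q_j(jT)$ and $S_A(jT)\subseteq S_{Q_j}(jT)$, and
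$$W_A(I_j)\le W_{Q_{j-1}}[(j-1)T,s_j]+W_{Q_j}[s_j,jT]+e_{Q_{j-1}}(s_j).$$
The plan $Q_{j-1}$ is optimal on $[0,jT]$. Comparing it with the reverse merge, $\mathrm{Merge}(Q_j,Q_{j-1},s_j)$, gives
$$W_{Q_{j-1}}[0,s_j]\le W_{Q_j}[0,s_j]+e_{Q_j}(s_j).$$
The two inequalities yield
$$W_A(I_j)\le W_{Q_j}[0,jT]-W_{Q_{j-1}}[0,(j-1)T]+\varepsilon_j. \tag{2}$$

For any route $P$, the average of $e_P$ over the interval in step 2 is at most $2w+7wW_P(I_j)/(T-w)$. Hence
$$\varepsilon_j\le4w+\frac{14w}{T}\big(W_{Q_{j-1}}(I_j)+W_{Q_j}(I_j)\big).$$
Every route has waiting at least $f((j-1)T)$ before $I_j$. Therefore
$$W_{Q_{j-1}}(I_j)\le f(jT)-f((j-1)T),\qquad W_{Q_j}(I_j)\le f((j+1)T)-f((j-1)T).$$
Over all $j$, these two bounds sum to at most $3W^*$. Summing (2), we obtain for every $K$
$$W_A[0,KT]\le W^*+4wK+\frac{42w}{T}W^* .$$

Let $r\le M^*$ be the last release time and take $K=\lceil(r+4N^2)/T\rceil$. From time $KT$ on, every plan $Q_j$ with $j\ge K$ rests at $o$ with nothing waiting. The same is then true of their merges, and so of $A$. The cost of $A$ is at most
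$$KT+B\,W_A[0,KT]\le\Big(1+\frac{42Bw}{T}\Big)(KT+BW^*).$$
Finally, $KT\le M^*+4N^2+T$ and $42w/T=1008ND/\Delta$. ∎

## 4 Truncated line segment

The nodes are $-L,\dots,L$ and the origin is 0, so $ND\le6L^2$. Put $a=\lfloor L/16\rfloor$.

A *lap* starting at time $s$ lasts $2a$ and consists of the requests $(s+v,v)$ for $v=1,\dots,a$. A server that goes from 0 to $a$ and back serves it without waiting. A *patrol* is a run of consecutive laps of total length at least $L$. A *gap* is an interval $[t,t+2L]$ between two patrols, and its *middle* is $[t+L/2,\,t+3L/2]$. Our phases alternate patrols and gaps, and begin and end with a patrol.

A point $p$ is *outer* if $|p|>15L/16$. During the middle of a gap, the server can reach outer points on only one side of the origin. A *violation* is an instant of the phase, not in the middle of a gap, at which the server is at an outer point.

**Lemma 3** *A violation at time $t$ causes waiting at least $4a^2$ on the nodes $1,\dots,a$, within the phase and within $[t-L,t+L]$.*

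**Proof** Some patrol contains a time $s$ with $|s-t|\le L/2$. It also contains an interval of length $6a\le3L/8$ with endpoint $s$. Throughout this interval, the distance of the server from 0 exceeds $15L/16-7L/8\ge a$. Each of the nodes $1,\dots,a$ is requested in the first $2a$ time units of the interval and waits for the remaining $4a$. ∎

### 4.1 A lower bound for short lookahead

**Theorem 3** *For $L\le\Delta\le L^2$ and $B\ge1$,*
$$\rho\ge c\,\min\Big\{L\sqrt{B/\Delta},\ L^2/\Delta\Big\}\ge c\,L/\sqrt\Delta .$$

**Proof** Let $m=\lceil L/\sqrt{B\Delta}\rceil\le\sqrt L+1$. The sets $X=\{L-m+1,\dots,L\}$ and $Y=\{L-2m+1,\dots,L-m\}$ consist of outer nodes.

The phase has three patrols, with lengths in $[L,2L]$, $(\Delta,2\Delta]$ and $[L^2/m,\,2L^2/m]$ respectively. At the start of the first gap, request $X\cup(-X)$. At the start of the second gap, request $bY$, where $b$ is a uniformly random sign.

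The offline server follows the patrols. It goes to $-bL$ and back in the first gap, and to $bL$ and back in the second. So we may take $x=7m\Delta$, and $\Gamma\le8\Delta+2L^2/m$.

The online route up to the end of the first gap does not depend on $b$. With probability at least $1/2$, it does not visit $-bX$ in the middle of that gap. Assume this event.

*Case 1. There is a violation.* By Lemma 3, the waiting is at least $4a^2$.

*Case 2. There is no violation.* In the second gap the server reaches outer points on at most one side. So all of $-bX$ or all of $bY$ waits through the last patrol, and the waiting is at least $L^2\ge4a^2$.

Lemma 1 with $y=2a^2$ gives
$$\rho\ge\frac{2Ba^2}{2L^2/m+15Bm\Delta}\ge\frac{2Ba^2}{17L\sqrt{B\Delta}+15B\Delta},$$
which implies the theorem. ∎

### 4.2 A lower bound for long lookahead

When $\Delta$ is much larger than $L^2$, leaving a node waiting for time $\Delta$ costs more than fetching it, and the preceding construction fails. We use two equally good schedules instead. They visit the two ends alternately, in opposite order. Changing from one to the other costs $\Omega(L^2)$, and only the end of the phase reveals which one is right.

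**Theorem 4** *For $\Delta\ge L^2$ and $B\ge1$, we have $\rho\ge1+cL^2/\Delta$.*

**Proof** Put $\tau=2L+2a\lfloor a/8\rfloor$. For large $L$, we have $8L\le\tau\le a^2/3$ and $\tau=\Theta(L^2)$. Put $R=\lfloor\Delta/\tau\rfloor+3$.

The phase consists of a patrol of length $\tau-2L$ followed by $R$ rounds. Round $i$ is an interval $[t_i,t_{i+1}]$ of length $\tau$, made of a gap and then a patrol. Let $\ell_i=L$ for odd $i$ and $\ell_i=L-1$ for even $i$. Let $b$ be a uniformly random sign. At time $t_i$ we request

- the nodes $0$, $\ell_i$ and $-\ell_i$, if $i<R$;
- the nodes $0$ and $b\ell_R$, if $i=R$.

The offline server follows the patrols, and in gap $i$ it goes to $(-1)^{R-i}bL$ and back. Its waiting during round $i$ is
$$x_1=\tau+L,\qquad x_i=\tau+2L-1\quad(1<i<R),\qquad x_R=2L-1 .$$
Put $x=\sum_ix_i$, and note that each $x_i\le2\tau$.

For the online server, let $\omega_i$ be the waiting during round $i$ on node 0 and the outer nodes. Call a round *regular* if it contains no violation. For $i<R$, put $\sigma_i=-1$ if the server is at a negative outer point in the middle of gap $i$, and $\sigma_i=1$ otherwise. Put $\sigma_R=b$. In a regular round $i<R$, no outer node on side $-\sigma_i$ is visited.

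*Claim. If round $i$ is regular and, for some sign $\sigma$, both $\sigma(L-1)$ and $\sigma L$ are waiting at $t_i$, then these two nodes and node 0 accumulate waiting at least $2L-1$ in the round.*

The server is not at an outer point at $t_i$. If it does not reach $\sigma(L-1)$ in the round, the claim is clear. Otherwise it first does so at a time $t_i+\alpha$ with $L/2\le\alpha\le3L/2$, and the two outer nodes accumulate at least $2\alpha+1$. If the server visits 0 during $[t_i,t_i+\alpha]$, then $\alpha\ge L-1$. If it does not, node 0 waits at least $\alpha+L-1$, and the total is at least $3\alpha+L>2L$. This proves the claim.

If round 1 is regular, then $\omega_1\ge\tau=x_1-L$. If $i\ge2$ and rounds $i-1$ and $i$ are both regular, then node $-\sigma_{i-1}\ell_{i-1}$ is waiting at $t_i$, and we assert that
$$\omega_i\ge\begin{cases}x_i&\text{if }\sigma_i=-\sigma_{i-1},\\ x_i+\tau-2L&\text{if }\sigma_i=\sigma_{i-1}.\end{cases}\tag{3}$$

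For the first line, the claim applies to side $\sigma_i$. If $i<R$, node $-\sigma_i\ell_i$ also waits for the whole round. For the second line with $i<R$, both $-\sigma_i(L-1)$ and $-\sigma_iL$ wait for the whole round, so $\omega_i\ge2\tau$. For the second line with $i=R$, the waiting nodes $-b\ell_{R-1}$ and $b\ell_R$ lie on opposite sides, so $\omega_R\ge\tau$. This proves (3).

*Case 1. Exactly $k\ge1$ rounds are not regular.*

At most $2k$ of the bounds on the $\omega_i$ are unavailable, so $\sum_i\omega_i\ge x-L-4k\tau$. Each instant lies in at most two of the intervals $[t_i-L,t_{i+1}+L]$. By Lemma 3, the nodes $1,\dots,a$ accumulate waiting at least $2ka^2\ge6k\tau$. The total is at least $x-L+2\tau$.

*Case 2. All rounds are regular.*

The total is at least $x-L$. If $\sigma_1\ne(-1)^{R-1}b$, then two consecutive signs agree, and by (3) the total is at least $x+\tau-3L$.

Since $t_2+\Delta<t_R$, the sign $\sigma_1$ does not depend on $b$. So the waiting is always at least $x-L$, and with probability at least $1/2$ it is at least $x+\tau-3L$. Its expectation is at least $x+\tau/2-2L\ge x+\tau/4$.

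As $\Gamma+Bx\le4BR\tau$ and $R\le4\Delta/\tau$, Lemma 1 gives
$$\rho\ge1+\frac1{16R}\ge1+\frac{\tau}{64\Delta}.\qquad∎$$

Theorems 2–4 give the following.

**Corollary 2** *Fix $B\ge1$. On the truncated line segment, the optimal ratio is $1+\Theta(L^2/\Delta)$ for $\Delta\ge288L^2$, with or without randomization. If $L\to\infty$ and $\Delta=o(L^2)$, it tends to infinity.*

## 5 Uniform metric space

Here $G$ is the complete graph on $o$ and $n$ further nodes, so $ND=n+1$.

### 5.1 A lower bound for short lookahead

**Theorem 5** *For $\sqrt n\le\Delta\le n$ and $B\ge1$, we have $\rho\ge cn/\Delta$.*

**Proof** Since $\rho\ge1$, we may assume that $m=\lfloor n/\Delta\rfloor\ge256$. Take disjoint sets $X_+,X_-$ of $m$ nodes other than $o$, and a cycle through the remaining $u=n+1-2m\ge n/2$ nodes. Put $h=m$, $g=m+1$ and $\lambda=m/16$.

(F1) is immediate. (F2) holds because at most $m+1$ nodes can be visited in time $m$. For (F3), the server is away within less than $1/2$ of each visit to $X_+\cup X_-$, and visits to distinct nodes are at least 1 apart. This gives away time at least $9m/8-1/2\ge g+\lambda$.

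Finally, $\Delta+3g\le n\le u\lambda/8$ and $g\le2\Delta$. Theorem 1 gives the bound. ∎

In particular, $\rho\ge c\sqrt n$ without lookahead. The proof of the ratio $1+B$ in Wu et al. (2020, Theorem 6) evaluates an input with one request per node. Theorem 5 shows that this ratio does not extend to inputs with repeated requests when $n$ is much larger than $B^2$.

### 5.2 A lower bound for long lookahead

The next construction shows that the factor $B$ in Theorem 2 cannot be removed in general. It puts the server slightly behind a stream of requests and offers one early chance to catch up cheaply. It uses non-integer release times.

**Theorem 6** *Let $B\ge1$.*

*(a) If $\Delta\ge nB$, then $\rho\ge1+cnB/\Delta$.*

*(b) If $n\le\Delta\le nB$, then $\rho\ge c\min\{n,(nB/\Delta)^{1/4}\}$.*

**Proof** For a parameter $8\le\kappa\le n/2$, put
$$q=\lfloor n/\kappa\rfloor,\quad T_1=\lceil\Delta\rceil+n,\quad\delta=\frac{q}{\kappa T_1},\quad T_2=\lceil n/\delta\rceil,\quad\Gamma=T_2+n .$$
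Then $q\ge2$, $\delta<1$, $T_2>T_1$ and $\Gamma=O(\kappa^2\Delta)$.

Name the nodes $v_0=o,v_1,\dots,v_{n-1},v^*$. Request $j$ is at $v_{j\bmod n}$, except that requests 1 and $q+1$ are at $v^*$. The release times are $r_0=\delta$ and $r_j=j$ for $j\ge1$. With probability $1/\kappa$ the phase is *long* and contains requests $0,\dots,T_2$. Otherwise it is *short* and contains requests $0,\dots,T_1$.

In a short phase, the offline server serves request $j$ at time $j+\delta$, with total waiting $\delta T_1=q/\kappa$. In a long phase, it postpones request 1 until time $q+1$ and serves all others on release, with total waiting $q$. So we may take $x=2q/\kappa$.

Let $s_j$ be the first time at or after $r_j$ at which the online server is at the node of request $j$. Its route up to time $1+q/2$ is the same in both kinds of phase.

*Case 1. $s_1>1+q/2$.* The waiting is at least $q/2$ in both kinds of phase.

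*Case 2. $s_1\le1+q/2$.* We show that the waiting in a long phase is at least $n/2$. This is clear if $s_j>r_j+n/2$ for some $j$.

Otherwise, each of the requests $0,\dots,T_2$ is served at least one time unit before the next of them at the same node is released. Visits to different nodes are also at least 1 apart. So the times $s_0,\dots,s_{T_2}$ are pairwise at least 1 apart, and all are at least $\delta$. The waiting intervals at each node are disjoint, and their total length is
$$\sum_{j=0}^{T_2}(s_j-r_j)\ge\sum_{j=0}^{T_2}(j+\delta)-\delta-\sum_{j=1}^{T_2}j=\delta T_2\ge n .$$
The expected waiting in Case 2 is therefore at least $n/(2\kappa)\ge q/2$.

Lemma 1 now gives
$$\rho\ge\frac{\Gamma+Bq/2}{\Gamma+2Bq/\kappa}.$$
Taking $\kappa=8$ proves (a). In general, the right side is at least $c\min\{\kappa,\,nB/(\kappa^3\Delta)\}$. For (b), take $\kappa=\min\{n/2,(nB/\Delta)^{1/4}\}$. If this is less than 8, then (b) follows from $\rho\ge1$. ∎

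**Corollary 3** *On the uniform metric space, the optimal ratio is $1+\Theta(nB/\Delta)$ for all $B\ge1$ and $\Delta\ge96nB$, with or without randomization and with absolute constants. For $0<\Delta\le nB$, it is at least $c\min\{\sqrt n,(nB/\Delta)^{1/5}\}$.*

**Proof** The first statement follows from Theorems 2 and 6(a). For $\Delta\ge n$, the second follows from Theorem 6(b). For $\Delta<n$, monotonicity and Theorems 5 and 6(b) give both $\rho\ge c\min\{\sqrt n,n/\Delta\}$ and $\rho\ge c\min\{n,B^{1/4}\}$. The larger of $n/\Delta$ and $B^{1/4}$ is at least $(nB/\Delta)^{1/5}$. ∎

## 6 Conclusion

With one unserved request per node and a fixed cost rate, lookahead of order $ND$ gives a constant ratio on every connected graph with unit edges. On line segments, square grids and uniform spaces, no smaller order suffices, even with randomization. For a vehicle on a single road, the notice required thus grows with the square of the road's length. On the segment and the uniform space, we have also determined the rate at which the ratio then approaches 1.

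Three questions remain open. We have not matched the lower bounds below the threshold. On the segment, our bounds on $\rho-1$ above the threshold differ by a factor of order $B$. Finally, we do not know whether lookahead of order $ND$ is necessary on every graph.

## Appendix A. The grid in Corollary 1

Since $\rho\ge1$, we may assume $\Delta\le c_0L^3$ for a small absolute constant $c_0$. Let $k=2\lfloor L/32\rfloor$. As $k$ is even, the subgrid $\{0,\dots,k-1\}^2$ has a Hamiltonian cycle $C$, with $u=k^2$ nodes. Put
$$m=\Big\lfloor\tfrac18\sqrt{L^3/\Delta}\Big\rfloor\le L/8,\qquad X_\sigma=\{(\sigma(L-j),0):0\le j<m\},$$
and take $h=9L/8$, $g=2L$ and $\lambda=L/4$.

1. (F1) holds by walking along the horizontal axis, because every node of $C$ is within $L/8$ of $o$.
2. (F2) holds because $X_+$ and $X_-$ are at distance at least $7L/4>h$.
3. For (F3), the server must visit both sets, at times $t_1<t_2$ with $t_2-t_1\ge7L/4$. Both sets are at distance at least $13L/16$ from $C$. So the server is away during the disjoint intervals $[t_1,t_1+3L/4]$ and $[t_2-3L/4,t_2+3L/4]$. Their total length is $9L/4=g+\lambda$.

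We have $u\lambda=\Theta(L^3)$, so the hypotheses of Theorem 1 hold for small $c_0$ and large $L$. Since $\Delta\ge L$, each of the three terms in its minimum is at least $c\sqrt{L^3/\Delta}$. ∎
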